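\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\w}{\mathbf{w}}
\newcommand{\hw}{\hat{\mathbf{w}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lm}{\mathcal{L}^{meta}}
\newcommand{\E}{\mathbb{E}}

\title{Meta-Weight-Net Convergence:\\ A Direct Proof From The Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meta-Weight-Net trains a classifier on biased data while learning a mapping from loss to
sample weight. Its main convergence theorem, due to Shu et al., states that the smallest
expected squared meta-gradient over $T$ iterations is $\mathcal{O}(1/\sqrt{T})$. Existing
proofs need a Hessian estimate, a stochastic descent inequality and a telescoping sum. We
show that one application of the chain rule suffices, because the meta-gradient is the
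classifier step size times a bounded vector. This proves the theorem under a subset of its
hypotheses, with the stronger bound $\mathcal{O}(1/T^2)$ at every iteration of every run.
An example shows that our estimate has the optimal order for every schedule with classifier
steps at most one. We also show that the companion theorem on the training loss fails with
its printed step sizes, and prove it under the step-size conditions that its original proof
uses.
\end{abstract}

\section{Introduction}

Deep networks are often trained on data with wrong labels or very unequal class sizes. A
standard remedy weights each sample according to its loss. Meta-Weight-Net (MW-Net),
introduced by Shu, Xie, Yi, Zhao, Zhou, Xu and Meng \cite{shu}, represents the weighting rule
by a small network. It trains that network by taking a trial step of the classifier and
evaluating the result on a clean meta-data set.

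The main guarantee for this method, Theorem~1 of \cite{shu}, bounds the gradient used to
train the weight network. Its proof follows the usual analysis of nonconvex stochastic
gradient descent (SGD). It establishes smoothness of the meta objective, controls the drift
of that objective as the classifier moves, separates the sampling noise, telescopes, and
balances the two step sizes.

All of these steps can be omitted. The weight network affects the meta loss only through the
trial step, so its gradient carries the classifier step size as a factor. The theorem assumes
that the remaining factors are bounded, and it sets the step size to $k/T$. The squared
gradient is therefore $\mathcal{O}(1/T^2)$ from the first iteration on.

Our contributions are the following three.

1) We prove Theorem~1 of \cite{shu} in a few lines, with no lemma, no second derivative and
no probabilistic argument. The hypotheses are weaker and the conclusion is stronger.

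2) We show that nothing is lost by arguing so directly. Under the regularity assumptions of
\cite{shu}, no analysis can improve the order of our estimate, even with other step sizes.

3) We clarify what the guarantees mean. The main theorem does not imply stationarity for the
bilevel problem. The companion result, Theorem~2 of \cite{shu}, needs decaying step sizes,
and we give a short proof of it in that form.

Section~\ref{sec:main} describes the algorithm, the argument and the theorems.
Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:examples} gives the
examples, and Section~\ref{sec:conclusion} concludes. The proofs of the theorems are in the
appendix.

\section{The Proposed Convergence Argument}\label{sec:main}

\subsection{The Meta-learning Objective}

We use the setting of \cite{shu}, and all norms are Euclidean. The classifier has parameter
$\w$. Its losses on the training samples are $L_1(\w),\dots,L_N(\w)$, and its losses on the
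meta samples are $L^{meta}_1(\w),\dots,L^{meta}_M(\w)$. For a batch $S$ of meta samples, let
$\Lm_S$ be the average of $L_i^{meta}$ over $i\in S$. We write $\Lm$ when $S$ is the whole
meta-data set.

The weight network has parameter $\Theta$ and gives the weight $\V(s;\Theta)\in[0,1]$ to a
sample with loss $s$. The method is motivated by the bilevel problem
\begin{equation}\label{eq:bilevel}
\min_\Theta\ F(\Theta)=\Lm(\w^*(\Theta)),\qquad
\w^*(\Theta)=\mathop{\arg\min}_{\w}\ \frac1N\sum_{j=1}^N\V(L_j(\w);\Theta)\,L_j(\w).
\end{equation}

\subsection{The MW-Net Updates}

Fix an initial point $(\w^{(0)},\Theta^{(0)})$ and deterministic step sizes
$\alpha_t,\beta_t\ge0$. Iteration $t$ draws a training batch $B_t$ of size $n$ and a meta
batch $S_t$.

\textbf{Trial step of the classifier.} With $\w^{(t)}$ and $B_t$ held fixed, form the
following function of $\Theta$:
\begin{equation}\label{eq:trial}
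\hw^{(t)}(\Theta)=\w^{(t)}-\alpha_t g_t(\Theta),\qquad
g_t(\Theta)=\frac1n\sum_{j\in B_t}\V(L_j(\w^{(t)});\Theta)\,\nabla L_j(\w^{(t)}).
\end{equation}

\textbf{Meta-gradient.} For a meta batch $S$, define
\begin{equation}\label{eq:D}
D_t^S=\nabla_\Theta\,\Lm_S\big(\hw^{(t)}(\Theta)\big)\Big|_{\Theta=\Theta^{(t)}},
\end{equation}
and write $D_t$ when $S$ is the whole meta-data set. This $D_t$ is the quantity in Theorem~1
of \cite{shu}. It is written $\nabla\Lm(\Theta^{(t)})$ in the main text there and
$\nabla\Lm(\hw^{(t)}(\Theta^{(t)}))$ in the appendix. The last line of the proof of their
Lemma~1 specifies that the derivative is in $\Theta$.

\textbf{Parameter updates.} The iteration ends with
\begin{equation}\label{eq:update}
\Theta^{(t+1)}=\Theta^{(t)}-\beta_tD_t^{S_t},\qquad
\w^{(t+1)}=\hw^{(t)}(\Theta^{(t+1)}).
\end{equation}

\subsection{Analysis on the Size of the Meta-Gradient}

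Differentiating through (\ref{eq:trial}) gives
\begin{equation}\label{eq:chain}
D_t^S=-\frac{\alpha_t}{n}\sum_{j\in B_t}
\Big\langle(\nabla\Lm_S)\big(\hw^{(t)}(\Theta^{(t)})\big),\ \nabla L_j(\w^{(t)})\Big\rangle\
\nabla_\Theta\V(L_j(\w^{(t)});\Theta^{(t)}).
\end{equation}
This identity appears in \cite{shu}, following a similar one in \cite{ren}. Both papers use
it to explain the \emph{direction} of the update: a sample gains weight when its gradient
agrees with that of the meta-data. We use it for the \emph{size} of the update. Each summand
is a product of three gradients, and the convergence theorem assumes a bound on each.

\subsection{Convergence Theorems}

Theorem~1 of \cite{shu} assumes that the losses are $L$-smooth with $\rho$-bounded gradients,
and that $\V$ has a $\delta$-bounded gradient and a bounded Hessian. We call these the
\emph{regularity assumptions}. It takes
\begin{equation}\label{eq:schedule}
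\alpha_t=\min\Big\{1,\frac kT\Big\},\qquad
\beta_t=\min\Big\{\frac1L,\frac{c}{\sigma\sqrt T}\Big\},
\end{equation}
where $k,c>0$, $\sigma$ measures the sampling noise, $T>k$ and $\sigma\sqrt T\ge cL$. Its
conclusion is
\begin{equation}\label{eq:original}
\min_{0\le t\le T}\E\|D_t\|^2=\mathcal{O}(1/\sqrt T),
\end{equation}
so that accuracy $\epsilon$ is reached in $\mathcal{O}(1/\epsilon^2)$ steps. The next theorem
contains this statement.

\begin{theorem}\label{th:meta}
Let every training and meta loss be differentiable with gradient norm at most $\rho$, and let
$\V$ be differentiable in $\Theta$ with $\|\nabla_\Theta\V\|\le\delta$. Then, for all step
sizes, all batches and all $t$,
\begin{equation}\label{eq:key}
\|D_t^S\|\le\alpha_t\rho^2\delta .
\end{equation}
In particular, if $\alpha_t=\min\{1,k/T\}$ and $C=k^2\rho^4\delta^2$, then
\begin{equation}\label{eq:rate}
\max_{0\le t\le T}\E\|D_t\|^2\le\frac{C}{T^2}\le\frac{C}{\sqrt T},
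\end{equation}
and accuracy $\epsilon$ is reached as soon as $T\ge\sqrt{C/\epsilon}$.
\end{theorem}

Theorem~2 of \cite{shu} concerns the weighted training gradient. Its proof defines this
gradient with the weights held fixed, as in (\ref{eq:trial}):
\[
g(\w;\Theta)=\frac1N\sum_{j=1}^N\V(L_j(\w);\Theta)\,\nabla L_j(\w).
\]
The claim is that $\E\|g(\w^{(t)};\Theta^{(t+1)})\|^2\to0$. This is false for the schedule
(\ref{eq:schedule}); see Section~\ref{sec:constant}. The proof in \cite{shu} instead uses
$\sum\alpha_t=\infty$, finiteness of $\sum\alpha_t^2$, $\sum\beta_t$ and $\sum\beta_t^2$, and
bounded training losses. We prove the claim under these conditions, and either the
summability of $\beta_t$ or the bound on the losses can be dropped.

\begin{theorem}\label{th:train}
In addition to the gradient bounds of Theorem~\ref{th:meta}, let the training losses be
nonnegative and $L$-smooth, and let $\V$ be $\delta$-Lipschitz in $s$. Let each $B_t$ be drawn
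uniformly, independently of the past. Assume that $\sum_t\alpha_t=\infty$ and
$\sum_t\alpha_t^2<\infty$, that $\beta_t$ is nonincreasing, and that either
\begin{itemize}
\item[(i)] $\sum_t\beta_t<\infty$, or
\item[(ii)] $\sum_t\beta_t^2<\infty$ and the losses $L_j(\w^{(t)})$ are bounded by a constant.
\end{itemize}
Then $\lim_{t\to\infty}\E\|g(\w^{(t)};\Theta^{(t+1)})\|^2=0$.
\end{theorem}

The complete proof of Theorem~\ref{th:meta} is Appendix~\ref{app:meta}, and it uses nothing
beyond the definitions above. Theorem~\ref{th:train} is proved in Appendix~\ref{app:train}.

\section{Related Work}\label{sec:related}

\textbf{Convergence of Meta Reweighting.} Ren et al.\ \cite{ren} learn sample weights through
a one-step look-ahead and state an $\mathcal{O}(1/\sqrt T)$ rate. Their rate concerns the
gradient in the classifier parameter, to which our argument does not apply. The proof in
\cite{shu} has the form of the nonconvex SGD analysis of Ghadimi and Lan \cite{ghadimi}, and
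later work keeps that form. Wei et al.\ \cite{wei} restate both theorems for a richer weight
network and refer to \cite{shu} for the proofs. Ghosh and Lan \cite{ghosh} combine the
smoothness lemma of \cite{shu} with a variance bound for noisy meta-data. The recent analyses
\cite{sun,yuan} of related methods also go through smoothness of the meta objective. We know
of no earlier derivation of (\ref{eq:original}) from (\ref{eq:chain}) alone.

\textbf{Scale and Bias of One-step Gradients.} The observation closest to ours is by Zhang et
al.\ \cite{zhang}. They note that the weight update is governed by the product of the two step
sizes, and so take the meta step inversely proportional to the classifier step. Their aim is to
describe the training dynamics under label noise. Shaban et al.\ \cite{shaban} show by a
counterexample that truncated back-propagation can fail to reach a stationary point of a
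bilevel problem. Section~\ref{sec:other} gives an example in the same spirit for MW-Net.

\textbf{Latent Objectives of Sample Weighting.} Our proof of Theorem~\ref{th:train} uses the
integral of the weight function as a potential. This is the latent objective that Meng, Zhao
and Jiang \cite{meng} identified for self-paced learning. The rest of that proof is a standard
argument for gradient methods with errors \cite{bertsekas}. Its last step is a special case of
\cite[Lemma A.5]{mairal}, which \cite{shu} cites and which we verify directly.

\section{Results on Explicit Examples}\label{sec:examples}

The examples share one setting, with scalar parameters $w$ and $\Theta$. Let $h(x)=x^2/2$ for
$|x|\le2$ and $h(x)=2|x|-2$ otherwise. A training sample is a pair $(a,b)$ with $a=\pm1$ and
$b\ge0$, and its loss is $h(w-a)+b$. There is one meta sample, with loss $h(w-3)$. Thus $L=1$
and $\rho=2$. Both weight functions below have bounded first and second derivatives, so the
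regularity assumptions hold.

We take $w^{(0)}=1$ and $\alpha_t\le1$, and draw one training sample $(a_t,b_t)$ per iteration,
uniformly and independently. If $w^{(t)}\in[-1,1]$, then $\hat w^{(t)}(\Theta)$ is a convex
combination of $w^{(t)}$ and $a_t$. Hence all iterates and trial points lie in $[-1,1]$. On
this interval $\Lm(w)=4-2w$, so
\begin{equation}\label{eq:exD}
D_t=2\alpha_t\,(w^{(t)}-a_t)\ \partial_\Theta\V\big(h(w^{(t)}-a_t)+b_t;\Theta^{(t)}\big).
\end{equation}

\subsection{Sharpness for All Step Sizes}

Use the four samples $(a,b)\in\{\pm1\}\times\{0,\pi/2\}$ and
$\V(s;\Theta)=\frac12(1+\sin(s+\Theta))$. Then
\[
D_t^2=\alpha_t^2\,(w^{(t)}-a_t)^2\cos^2\big(h(w^{(t)}-a_t)+b_t+\Theta^{(t)}\big).
\]
Averaging over $b_t$ replaces the squared cosine by $1/2$. Averaging over $a_t$ then gives
\[
\E D_t^2=\tfrac12\alpha_t^2\big(1+\E[(w^{(t)})^2]\big)\ge\tfrac12\alpha_t^2
\]
for every $t$, whatever the meta step sizes are. So (\ref{eq:key}) has the optimal order in
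$\alpha_t$, and $1/T^2$ is the exact worst-case order under (\ref{eq:schedule}). More
generally, a schedule with $\alpha_t\le1$ gives (\ref{eq:original}) on all problems satisfying
the regularity assumptions if and only if $\min_{t\le T}\alpha_t=\mathcal{O}(T^{-1/4})$. Thus
(\ref{eq:key}) proves (\ref{eq:original}) for every such schedule for which it is true in
general.

\subsection{Other Notions of Stationarity}\label{sec:other}

One might hope to replace $D_t$ in (\ref{eq:original}) by the gradient of $\Lm$ in the
classifier parameter, or by the gradient of the bilevel objective $F$. Both replacements make
the statement false. The first gradient equals $-2$ at every iterate and trial point.

For the second, use the two samples $(1,0)$ and $(-1,3)$ and
\[
\V(s;\Theta)=\tfrac12\big(1+\chi(s)\sin^2\Theta\big),
\]
where $\chi$ is smooth and nondecreasing, with $\chi(s)=0$ for $s\le2$ and $\chi(s)=1$ for
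$s\ge3$. The function $s\V(s;\Theta)$ is strictly increasing for $s\ge0$, and both losses grow
as $w$ moves away from $[-1,1]$. Hence the inner minimizer in (\ref{eq:bilevel}) lies in
$[-1,1]$. There the two weights are $1/2$ and $(1+\sin^2\Theta)/2$, and minimizing the
resulting quadratic gives
\[
w^*(\Theta)=-\frac{\sin^2\Theta}{2+\sin^2\Theta},\qquad
F'(\Theta)=\frac{4\sin2\Theta}{(2+\sin^2\Theta)^2}.
\]
Start from $\Theta^{(0)}=\pi/4$ and use (\ref{eq:schedule}) with $k=1/8$. We have
$\beta_t\le1$, and $|D_t|\le2\alpha_t$ by (\ref{eq:exD}). So $|\Theta^{(t)}-\pi/4|\le2k=1/4$
for $t\le T$. Consequently $F'(\Theta^{(t)})\ge\frac49\cos\frac12>\frac13$ throughout the run,
however large $T$ is.

\subsection{Training Gradient with Constant Steps}\label{sec:constant}

Keep the example of Section~\ref{sec:other}, but start from $\Theta^{(0)}=0$, and let
$\alpha_t=\alpha=k/T<1$. Since $\partial_\Theta\V(s;0)=0$, we have $\Theta^{(t)}=0$ for all
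$t$, and all weights equal $1/2$. Therefore
\[
w^{(t+1)}=\Big(1-\frac\alpha2\Big)w^{(t)}+\frac\alpha2a_t,\qquad
g(w^{(t)};0)=\frac{w^{(t)}}2 .
\]
The sign $a_t$ is centered and independent of $w^{(t)}$, so
$\E[g(w^{(t)};0)^2]\ge\alpha^2/16$ for all $t\ge1$. The limit claimed in Theorem~2 of
\cite{shu} thus fails for fixed $T$. It also fails along $t=T\to\infty$, because
$\E w^{(T)}=(1-k/(2T))^T\to e^{-k/2}\neq0$.

\section{Conclusion}\label{sec:conclusion}

The main convergence theorem for MW-Net follows, with the optimal rate, from the chain rule and
the assumed gradient bounds. The proof also shows how the theorem should be read. Its bound
holds even when $\beta_t=0$, so it reflects the length of the trial step and does not measure
the quality of the learned weights. This does not affect the empirical results of \cite{shu}.
A guarantee for the bilevel objective would need further assumptions or different step sizes.

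\appendix

\section{Convergence Proof for the Meta Loss}\label{app:meta}

\begin{proof}[Proof of Theorem~\ref{th:meta}]
In (\ref{eq:trial}), only the scalars $\V_j(\Theta)=\V(L_j(\w^{(t)});\Theta)$ depend on
$\Theta$. Let $p$ be the gradient of $\Lm_S$ at $\hw^{(t)}(\Theta^{(t)})$. It is an average of
loss gradients, so $\|p\|\le\rho$. By the chain rule and the Cauchy--Schwarz inequality,
\[
\|D_t^S\|
=\Big\|\frac{\alpha_t}{n}\sum_{j\in B_t}\big\langle p,\nabla L_j(\w^{(t)})\big\rangle\,
\nabla\V_j(\Theta^{(t)})\Big\|
\le\alpha_t\cdot\rho\cdot\rho\cdot\delta .
\]
If $\alpha_t\le k/T$, then $\|D_t\|^2\le C/T^2$ for every $t$ and every outcome of the
sampling. This gives (\ref{eq:rate}), and $C/T^2\le\epsilon$ when $T\ge\sqrt{C/\epsilon}$.
\end{proof}

\section{Convergence Proof for the Training Loss}\label{app:train}

\begin{proof}[Proof of Theorem~\ref{th:train}]
The maps $g$ and $g_t$ are bounded by $\rho$ and are $\rho\delta$-Lipschitz in $\Theta$. Also,
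$g$ is $K$-Lipschitz in $\w$, with $K=L+\delta\rho^2$. By (\ref{eq:update}) and (\ref{eq:key}),
\begin{equation}\label{eq:moves}
\|\w^{(t+1)}-\w^{(t)}\|\le\rho\alpha_t,\qquad
\|\Theta^{(t+1)}-\Theta^{(t)}\|\le\rho^2\delta\,\alpha_t\beta_t .
\end{equation}
Put $G_t=g(\w^{(t)};\Theta^{(t)})$ and $u_t=\E\|G_t\|^2$. Since
$\|g(\w^{(t)};\Theta^{(t+1)})-G_t\|\le\rho^3\delta^2\alpha_t\beta_t\to0$, it suffices to show
that $u_t\to0$.

\emph{Descent.} Define
\[
\Phi(\w;\Theta)=\frac1N\sum_{j=1}^N\int_0^{L_j(\w)}\V(s;\Theta)\,ds,\qquad
\bar L(\w)=\frac1N\sum_{j=1}^NL_j(\w).
\]
Then $\Phi\ge0$, $\nabla_{\w}\Phi=g$, and $\Phi(\w;\cdot)$ is $\delta\bar L(\w)$-Lipschitz.
Write $\Phi_t=\Phi(\w^{(t)};\Theta^{(t)})$. Changing first $\w$ and then $\Theta$, and using
(\ref{eq:moves}), we get
\[
\Phi_{t+1}\le\Phi_t-\alpha_t\big\langle G_t,g_t(\Theta^{(t+1)})\big\rangle
+\tfrac12K\rho^2\alpha_t^2+\rho^2\delta^2\alpha_t\beta_t\,\bar L(\w^{(t+1)}).
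\]
The parameter $\Theta^{(t+1)}$ depends on $B_t$, so we replace it by $\Theta^{(t)}$ before
averaging. This changes the inner product by at most $\rho^4\delta^2\alpha_t\beta_0$. Given the
past, $g_t(\Theta^{(t)})$ has mean $G_t$. Hence, with $\lambda_t=\E\bar L(\w^{(t+1)})$,
\begin{equation}\label{eq:descent}
\alpha_tu_t\le\E\Phi_t-\E\Phi_{t+1}
+\big(\tfrac12K\rho^2+\rho^4\delta^2\beta_0\big)\alpha_t^2
+\rho^2\delta^2\,\alpha_t\beta_t\lambda_t .
\end{equation}

\emph{Summation.} We claim that $\sum_t\beta_t^2\lambda_t^2<\infty$. In case (ii) this is
immediate. In case (i), (\ref{eq:moves}) and Cauchy--Schwarz give
\[
\lambda_t\le\bar L(\w^{(0)})+\rho^2\sum_{r\le t}\alpha_r=\mathcal{O}(\sqrt{t+1}),
\]
while monotonicity gives $(t+1)\beta_t\le\sum_r\beta_r$. So
$\beta_t^2\lambda_t^2=\mathcal{O}(\beta_t)$, which proves the claim. By Cauchy--Schwarz again,
$\sum_t\alpha_t\beta_t\lambda_t<\infty$. Summing (\ref{eq:descent}) and using $\Phi\ge0$ now
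yields $\sum_t\alpha_tu_t<\infty$.

\emph{Limit.} By (\ref{eq:moves}), $|u_{t+1}-u_t|\le C_1\alpha_t$ with
$C_1=2\rho(K\rho+\rho^3\delta^2\beta_0)$. Therefore
\[
|u_{t+1}^2-u_t^2|\le2C_1\alpha_tu_t+C_1^2\alpha_t^2 .
\]
The right side is summable, so $u_t^2$ converges, and hence so does $u_t\ge0$. The limit is
zero because $\sum_t\alpha_tu_t<\infty$ and $\sum_t\alpha_t=\infty$.
\end{proof}

\end{document}
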